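# Reshuffling Can Beat Multi-Pass Memory Lower Bounds for Learning Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Brown, Bun, and Smith (COLT 2022) introduced a natural learning problem with $k$ subpopulations and $d$ binary features. Li, Wang, and Zhang (COLT 2025) proved that solving it in $L$ passes over $N$ samples takes $\Omega(k^2d/(NL))$ bits of memory, the same bound as for $LN$ fresh samples. Their model uses one order for all passes, whereas training usually reshuffles the data.

We show that the bound is false under reshuffling. Suppose the passes use independent uniformly random orders that the learner knows in advance, as it does when it draws them itself. For $d=k^{\Theta(1)}$ and $L\le c(\log k)^{3/4}$, we solve the problem with $O(k\log d)$ samples and $\tilde O(kd\cdot 2^{-\Omega(L^{1/3})})$ bits. The same resources suffice to learn direct sums of $k$ indicators agnostically, under every distribution. With $k^{1+c}$ samples and suitably correlated orders, still independent of the data, the fixed-order bound fails by a polynomial factor.

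For a one-shot labeling problem, no advance knowledge of the orders is needed. For $L\le c\sqrt{\log\min(k,d)}$, its optimal memory is $kd\cdot2^{-\Theta(L)}$ under reshuffling and $\Theta(kd/L)$ in a fixed order. We also prove a lower bound for the problem of Brown, Bun, and Smith that holds for all data-independent orders.

Our algorithms let many examples share one register. They cancel the resulting interference using examples that the shuffles happen to place close together.

**Keywords:** Random reshuffling, Multi-pass streaming, Agnostic learning, Index coding

## 1. Introduction

A learner may need much more memory than it takes to write down either an example or the final hypothesis. Brown et al. (2022) established this for several natural sparse models. The simplest is the class of *direct sums of $k$ indicators*. Its inputs are pairs $(j,x)\in[k]\times\{0,1\}^d$, where $j$ identifies a subpopulation, and its hypotheses are

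$$h_{u_1,\dots,u_k}(j,x)=x_{u_j},\qquad u_1,\dots,u_k\in[d].$$

An algorithm *agnostically learns* the class within error $\epsilon$ if, under every distribution on labeled examples, its expected error exceeds that of the best hypothesis by at most $\epsilon$. A hypothesis takes $k\log d$ bits, yet learning from $O(k\log d)$ samples in one pass takes $\tilde\Omega(kd)$ bits. The hardness comes from the following problem.

**Definition 1 (The core problem)** *Let $1\le\rho\le d$. Independently for each $j\in[k]$, choose a uniform size in $\{0,\dots,\rho\}$, a uniform set of coordinates of that size, and a uniform bit for each chosen coordinate. Call this choice $\theta_j$. A sample from $P_\theta$ is a pair $(j,x)$, where $j$ is uniform and $x$ is uniform among the strings that agree with $\theta_j$.*

*The learner receives $N$ independent samples and outputs a test on $[k]\times\{0,1\}^d$. Its advantage is the expected difference between the test's acceptance probabilities under $P_\theta$ and under the uniform distribution.*

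Brown et al. (2022) proved a one-pass lower bound and suggested that revisiting samples should be worth no more than drawing new ones. Li et al. (2025) proved the corresponding multi-pass bound.

**Theorem 2 (Li et al. (2025))** *Let $\rho=o(\sqrt d)$. A learner that makes $L$ passes in the same order and has constant advantage on the core problem uses $\Omega\big(k^2d/(NL\rho^2)\big)$ bits.*

Both papers motivate multiple passes by the way models are trained. In training, however, it is standard to draw a new permutation of the data for every pass. Since the samples are i.i.d., each pass looks exactly as it did before, and a new permutation is no more likely to bring related examples together. One might therefore expect the fixed order to be only a convenience of the proof.

> *Question 1: Do the memory lower bounds survive reshuffling? Or can reshuffled passes be worth much more than both fixed-order passes and fresh samples?*

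### 1.1. Our contributions

We show that reshuffled passes can be worth much more.

A *schedule* is a sequence of $L$ permutations of the samples, chosen independently of the data. Under *random reshuffling*, they are independent and uniform. A *planned* learner sees the schedule before it starts and pays for whatever it remembers about it. A *blind* learner sees only the examples as they arrive.

**Theorem 3** *For every $\epsilon\in(0,1)$ there is $c>0$ such that the following holds for all integers $1\le m\le c\min\{(\log k)^{1/4},\log d\}$. Under random reshuffling, a planned learner agnostically learns direct sums of $k$ indicators within error $\epsilon$ using*

$$N=O(k\log d)\ \text{samples},\qquad L=O(m^3)\ \text{passes},\qquad \tilde O(kd/2^m)\ \text{bits}.$$

*The same bounds hold for solving the core problem with advantage $1/5$, for every $\rho$.*

Take $k=d$ and $\rho=1$. By Theorem 2, reaching this memory in a fixed order takes $\tilde\Omega(2^m)$ passes. Reaching it in one pass takes $\tilde\Omega(2^m)$ times as many samples. At the largest allowed $m$, our learner uses $d^2/2^{\Omega((\log d)^{1/4})}$ bits, while both alternatives need $d^2/\operatorname{polylog}d$ bits for the same number of sample reads.

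Reshuffling also changes the value of additional data. Write $\tau=N/k$. The bound in Theorem 2 decreases as $1/\tau$, and we can achieve any fixed power of $1/\tau$.

**Theorem 4** *For every integer $r\ge2$ there is $c>0$ such that the following holds for large $d$ and $\log^2d\le\tau\le d^{c}$. A planned learner solves the core problem with advantage $1/5$ using $\tilde O(kd/\tau^r)$ bits and*

*(a) $O(\log\tau)$ randomly reshuffled passes, if $\tau\le2^{c\sqrt{\log k}}$;*

*(b) at most $\tau^{1/r}$ passes of a suitable data-independent schedule, if $\tau\le k^c$.*

For $k=d$, $\rho=1$ and $\tau=d^c$, part (b) is below the bound of Theorem 2 by a factor $d^{\Omega(1)}$.

A weaker lower bound does hold for every schedule.

**Theorem 5** *For every $\delta\in(0,1)$ there is $C$ such that, if $\tau\ge1$ and $\rho\le\sqrt d/C$, every $L$-pass learner with advantage $\delta$ on the core problem uses at least*

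$$\frac{kd}{\rho^2}\,(C\tau)^{-(L+2)}$$

*bits. This holds under every data-independent schedule, even one that the learner knows for free.*

Thus, when $\tau$ and $\rho$ are polylogarithmic, the $\tilde\Omega(kd)$ bound survives any constant number of reshuffled passes. Now let $k=d$ and $\rho=1$, take $N$ and $m$ as in Theorem 3, and suppose $m\ge(\log\log d)^2$. Then Theorems 3 and 5 show that saving a factor $2^m$ takes $m^{\Theta(1)}$ reshuffled passes.

Our last result needs no knowledge of future orders, and its exponential dependence on $L$ is tight. It concerns a transductive variant of the cluster problems used to study memorization (Brown et al., 2021; Feldman et al., 2025).

**Definition 6 (One-shot labeling)** *Let $d\ge16$ and $\sigma=2d^{-1/4}$. Each of $k$ independent tasks has a uniform center $\mu_j\in\{\pm1\}^d$ and two examples, a support and a query. An example has an independent uniform label $y\in\{\pm1\}$. Its features are obtained from $y\mu_j$ by multiplying the coordinates by independent signs of mean $\sigma$.*

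*The $2k$ examples are listed in random order. Each displays its task, its type and its features, and supports also display their labels. At the end, the learner predicts all query labels. It must have expected accuracy at least $0.9$.*

**Theorem 7** *There is $c>0$ such that the following statements hold for one-shot labeling with $1\le L\le c\sqrt{\log\min(k,d)}$ passes.*

*(a) Under random reshuffling, a blind learner needs only $O(kd\,2^{-cL})$ bits.*

*(b) Under any data-independent schedule, every learner needs $\Omega(kd/(L^24^L))$ bits.*

*(c) In a fixed order, $\Theta(kd/L)$ bits are necessary and sufficient.*

These results are asymptotic, and the constants are large. With independent shuffles, our savings grow faster than any polynomial in $L$, but reach only $2^{O(\sqrt{\log k})}$. The polynomial saving uses correlated orders. We do not know whether a blind learner can obtain such savings on the core problem itself.

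#### 1.1.1. Low-degree computations in shared registers

All our algorithms rest on one construction. It evaluates polynomials in examples that may never be in memory together.

**Definition 8 (Degree-$r$ computation)** *Example $i\in[N]$ has an identifier $j_i\in[k]$ and a vector $x_i\in\{0,1\}^d$. The following are specified as functions of the identifiers:*

- *a set of indices called readers;*
- *for each reader $i$, a set of sources $\operatorname{src}(i)\subseteq[N]\setminus\{i\}$;*
- *for each reader $i$, a map $F_i$ that, for each fixed $x_i$, is a $b$-tuple of integer polynomials of degree at most $r$ in the entries of $(x_s)_{s\in\operatorname{src}(i)}$.*

*A pair $(i,s)$ with $s\in\operatorname{src}(i)$ is a link. Every index belongs to at most $\Delta\ge1$ links. The output for $j\in[k]$ is the sum of $F_i$ over the readers with $j_i=j$, modulo an integer $q\ge2$.*

**Lemma 9** *Let $r\ge1$ and $1\le h\le m$ be integers, let $\eta\in(0,1)$, and put*

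$$g=2^m,\qquad n=20(r+1)^2m,\qquad K=2^{\lceil m/h\rceil}.$$

*Suppose $N\ge\max\{k,g^2K^n\}$. There is a schedule of $\binom nh+2$ passes under which a planned learner performs any degree-$r$ computation using*

$$O\left(\frac{m\Delta Nd}{\eta g}+kb\log q+N\log N\right)$$

*bits. On every data set, it aborts with probability at most $\eta$ and is otherwise correct. For $h=1$, the schedule is random reshuffling.*

### 1.2. Related works

**Multi-pass memory bounds.** Theorem 2 uses the information measure of Braverman et al. (2024). Later work treats uniformity testing (Li and Lyu, 2025), planted structures (Garg et al., 2026a) and biased coins (Kazemi and Jog, 2026). For learning parities on $n$ bits, Zhang (2026) obtains the tight bound $\Theta(n+n^2/L)$, improving on Lyu et al. (2023). There, reuse does beat fresh data, by a factor linear in $L$. All these results use the same order in every pass.

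**Other ways of revisiting data.** The advantages of reshuffling have been studied for particular optimization methods (Safran and Shamir, 2020; Gürbüzbalaban et al., 2021). Our comparisons are against all fixed-order and all one-pass learners. The random-query model instead samples input positions with replacement, and work on it has concentrated on lower bounds (Raz and Zhan, 2020; Dinur, 2024; Garg et al., 2026b).

**Origins of the techniques.** Storing a sum and cancelling known terms is the basic step of index coding and coded caching (Birk and Kol, 1998; Maddah-Ali and Niesen, 2014). It also appears in the protocols of Pudlák et al. (1997). The construction closest to ours is due to Alon et al. (2012), who form large induced matchings by exchanging the coordinates of two words according to a code. Shanmugam et al. (2017) apply such matchings to caching. Our register addresses are a one-sided variant of this exchange, with the digits supplied by the shuffles.

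To handle higher degrees, we replace the code by a cover-free family (Kautz and Singleton, 1964; Erdős et al., 1985). Assigning each monomial to someone who sees all its variables is familiar from simultaneous-message protocols (Babai et al., 2003). Our lower bounds divide time intervals among players, as in work on branching programs (Alon and Maass, 1988; Beame et al., 2003).

## 2. Preliminaries

Logarithms are base two unless written $\ln$. The notation $\tilde O$ hides powers of $\log(kd)$, and implied constants may depend on the fixed parameters of each theorem. Appendix A lists the elementary inequalities that we use.

### 2.1. Schedules and memory

As in the earlier papers, the memory $S$ is the number of bits retained between examples. Computation is free, and the final state determines the output.

A planned learner receives each example with its index $i\in[N]$. Its initial state may depend on the schedule and on the coins used to draw the schedule. Our planned learners retain $O(N\log N)$ bits of this information. Our lower bounds allow free access to the whole schedule and to all random coins.

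### 2.2. Two communication bounds

In a blackboard protocol, players with private inputs and private coins write messages that everyone sees. Such a protocol is a multi-pass algorithm, with the semi-private randomness of Li et al. (2025), whose state is the board. Their Theorem 28 therefore gives the following.

**Fact 10 (Li et al. (2025))** *Draw a single subpopulation parameter $\theta$ as in Definition 1. Give each player an independent feature vector from that subpopulation, and let $X$ be the list of these vectors. If the transcript $Z$ determines a test with advantage $a$ for this subpopulation, then*

$$I(Z;X\mid\theta)\ge\psi(a)-1,\qquad \psi(a):=c_0\,d\left(\frac{a}{2(\rho+1)}-\frac\rho d\right)_+^2,$$

*where $c_0>0$ is an absolute constant.*

The function $\psi$ is convex. The bound therefore also holds with public coins, if the information is conditioned on them.

**Fact 11 (Hadar et al. (2019))** *Alice and Bob hold sign vectors whose coordinate pairs are i.i.d., with uniform marginals and correlation $\lambda$. Let $Q_\lambda$ be the transcript distribution of an interactive protocol that sends at most $M$ bits. Then $D(Q_\lambda\|Q_0)\le\lambda^2M$.*

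## 3. Proof Sketch

### 3.1. Sharing a register

Suppose we want $k$ inner products $\langle a_j,b_j\rangle$. We call $a_j$ the source and $b_j$ the reader. The two are usually far apart in every pass, and carrying every source to its reader costs $kd$ bits.

Instead, store the sum $R$ of a group of $g$ sources. For a member $j$ of the group,

$$\langle a_j,b_j\rangle=\langle R,b_j\rangle-\sum_{j'\ne j}\langle a_{j'},b_j\rangle .$$

Cut each pass into $g$ consecutive *cells*, each of which fits in memory. A cross term can be computed if its two vectors share a cell in some pass. So a reader never has to meet its own source, provided that it meets all the other sources in its group. We are free to choose the groups after seeing the shuffles.

### 3.2. Choosing the groups

Over $n$ passes, the cell numbers of an example form a random word of length $n$. Give each pair one of $g$ *roles*, represented by sets $C_1,\dots,C_g\subseteq[n]$. The *address* of a pair with role $\gamma$ copies the reader's word on $C_\gamma$ and the source's word elsewhere. We group pairs that have the same address and different roles. If there are many more pairs than addresses, this uses $O(k/g)$ groups.

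Consider roles $\gamma$ and $\gamma'$ in one group. In every pass belonging to $C_\gamma\setminus C_{\gamma'}$, the reader of role $\gamma$ shares a cell with the source of role $\gamma'$. It is thus enough that no set contain another, and there are exponentially large families with this property. For degree $r$, a reader must meet $r$ interfering roles at once, so no set may be covered by $r$ others.

### 3.3. Results for the learning problems

For agnostic learning, a few examples from each subpopulation eliminate most coordinates. The surviving set is sparse, and a linear sketch of it has low degree in those examples. For Theorem 4, we multiply $r$ empirical sums, which amplifies a fixed coordinate enough to detect it inside a large bucket. For one-shot labeling, every cross term is a single number. A blind learner can afford to record many of them and decide later which it needs.

For the lower bounds, we distribute the cells among players. An example stays private if one player owns all $L$ of its cells, and we make the other examples public. The fraction that stays private is exponentially small in $L$.

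**Organization of the appendix.** Appendix B proves Lemma 9. Appendix C gives the learners, and Appendix D proves the lower bounds.

## Appendix A. Basic Inequalities

We use Hoeffding's inequality and the Chernoff bound $\Pr[Y\le\mathbb EY/2]\le e^{-\mathbb EY/8}$ for binomial $Y$. We also use the following two facts.

**Fact 12** *For any finite family of random variables with finite variances,*

$$\mathbb E\max_aY_a\le\max_a\mathbb EY_a+\Big(\sum_a\operatorname{Var}Y_a\Big)^{1/2}.$$

To see this, bound the largest deviation by the Euclidean norm of all the deviations and apply Jensen's inequality.

**Fact 13** *If $X_1,\dots,X_N$ are independent, then $\sum_iI(Z;X_i)\le I(Z;X_1,\dots,X_N)$. Moreover, $I(Z;X_i\mid X_A)\le I(Z;X_i\mid X_B)$ whenever $A\subseteq B\subseteq[N]\setminus\{i\}$.*

Both statements follow from the chain rule. They remain valid under any conditioning that preserves the independence.

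## Appendix B. Proof of Lemma 9

Fix the data set. All probabilities in Sections B.2–B.4 are over the schedule and the learner's coins.

### B.1. A cover-free family

**Claim 14** *There are sets $C_1,\dots,C_g\subseteq[n]$ such that, for every $\gamma\in[g]$ and every $\Gamma\subseteq[g]\setminus\{\gamma\}$ with $|\Gamma|\le r$,*

$$\Big|C_\gamma\setminus\bigcup_{\gamma'\in\Gamma}C_{\gamma'}\Big|\ge m.$$

**Proof** Put each point in each set independently with probability $1/(r+1)$. A point lies in the displayed difference with probability at least $1/(e(r+1))$. The size of the difference is therefore binomial with mean greater than $7(r+1)m$. It is less than $m$ with probability at most $e^{-7(r+1)m/8}<g^{-(r+1)}$. There are at most $g^{r+1}$ choices of $(\gamma,\Gamma)$, so a union bound completes the proof. ■

Fix such a family.

### B.2. The schedule

Give each index $i$ an independent uniform word $w(i)\in[K]^n$. The first two passes use independent uniform orders. Then make one pass for each $h$-element set $I\subseteq[n]$. In pass $I$, sort the indices by $w(i)|_I$, breaking ties uniformly at random. A *cell* of this pass consists of the indices with a given value of $w(i)|_I$.

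For $h=1$, this is random reshuffling. Different passes use independent digits. By symmetry, each sorted order is uniform and independent of its vector of cell sizes. Conversely, a learner given uniform permutations can produce words with the correct joint distribution: it draws multinomial cell sizes for each pass and cuts the pass accordingly.

**Claim 15** *The expected size of the largest cell, over all sorted passes, is at most $2N/g$.*

**Proof** Each cell size is binomial with mean $N/K^h\le N/g$. The variances sum to at most $N$ in one pass, and hence to at most $2^nN\le K^nN\le N^2/g^2$ overall. Apply Fact 12. ■

### B.3. The registers

Give index $i$ the role $\gamma(i)=1+(i\bmod g)$. A link $(i,s)$ has the role of its reader $i$. Its address $a(i,s)\in[K]^n$ is defined by

$$a(i,s)_\ell=\begin{cases}w(i)_\ell,&\ell\in C_{\gamma(i)},\\ w(s)_\ell,&\ell\notin C_{\gamma(i)}.\end{cases}$$

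Among the links with a given role and address, assign serial numbers $1,2,\dots$ in lexicographic order. Links with the same address and serial number share a *register*, which holds the sum of their source vectors. A register serves at most one link of each role, so it takes $O(md)$ bits.

**Claim 16** *The expected number of registers is at most $4N\Delta/g$.*

**Proof** Let $Y_{a,\gamma}$ count the links with address $a$ and role $\gamma$. The number of registers is $\sum_a\max_\gamma Y_{a,\gamma}$.

There are at most $\lceil N/g\rceil\Delta\le2N\Delta/g$ links of each role, and the address of each link is uniform. Thus

$$\mathbb EY_{a,\gamma}\le\nu:=\frac{2N\Delta}{gK^n}.$$

Links with no common index have independent addresses. Each link shares an index with at most $2\Delta$ links, including itself. Hence $\operatorname{Var}Y_{a,\gamma}\le2\Delta\nu$.

The assumption $N\ge g^2K^n$ gives $\nu\ge2g\Delta$. By Fact 12,

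$$\mathbb E\max_\gamma Y_{a,\gamma}\le\nu+\sqrt{2g\Delta\nu}\le2\nu.$$

Summing over the $K^n$ addresses proves the claim. ■

**Claim 17** *Suppose distinct links $(i,s)$ and $(i',s')$ share a register. Then $i$ and $s'$ lie in the same cell in every pass $I\subseteq C_{\gamma(i)}\setminus C_{\gamma(i')}$.*

**Proof** For every $\ell\in I$, we have $w(i)_\ell=a(i,s)_\ell=a(i',s')_\ell=w(s')_\ell$. ■

### B.4. Evaluating the polynomials

Fix a reader $i$, and write $\gamma=\gamma(i)$. For $s\in\operatorname{src}(i)$, let $R_s$ be the content of the register of $(i,s)$. For $\gamma'\neq\gamma$, let $v_{s,\gamma'}$ be the source vector of the link of role $\gamma'$ in that register, or zero if there is no such link. Then

$$x_s=R_s-\sum_{\gamma'\ne\gamma}v_{s,\gamma'}.\tag{1}$$

Substitute (1) into $F_i$ and expand, treating the entries of the vectors $v_{s,\gamma'}$ as formal variables. Each monomial involves at most $r$ roles $\gamma'$. Let $F_{i,\Gamma}$ be the sum of the monomials whose set of roles is exactly $\Gamma$. Then

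$$F_i=\sum_{\Gamma\subseteq[g]\setminus\{\gamma\},\ |\Gamma|\le r}F_{i,\Gamma}.\tag{2}$$

The value of $F_{i,\Gamma}$ is determined by $x_i$, the registers, and the vectors $v_{s,\gamma'}$ with $\gamma'\in\Gamma$.

Let $I(i,\Gamma)$ consist of the first $h$ points of $C_\gamma\setminus\bigcup_{\gamma'\in\Gamma}C_{\gamma'}$. These points exist by Claim 14, since $h\le m$. By Claim 17, all examples needed to evaluate $F_{i,\Gamma}$ lie in the cell of $i$ in pass $I(i,\Gamma)$.

The learner stores the words and proceeds as follows.

1. In the first pass, it records the identifiers. Together with the words, these determine all links, addresses and serial numbers.
2. It aborts if there are more than $8N\Delta/(\eta g)$ registers, or if some cell has more than $4N/(\eta g)$ examples.
3. In the second pass, it adds each $x_s$ to the register of every link with source $s$.
4. In each sorted pass $I$, it buffers one cell at a time. For every reader $i$ in the cell and every $\Gamma$ with $I(i,\Gamma)=I$, it adds $F_{i,\Gamma}$ to the output for $j_i$, modulo $q$. It then empties the buffer.

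By Claims 15 and 16 and Markov's inequality, the learner aborts with probability at most $\eta$. Otherwise every term of (2) is added exactly once, so the outputs are correct.

The registers and the buffer take $O(m\Delta Nd/(\eta g))$ bits, and the outputs take $O(kb\log q)$ bits. The words, identifiers and buffered indices take $O(N\log N)$ bits, because $K^n\le N$ and $k\le N$. This proves Lemma 9. ■

## Appendix C. From Low-Degree Computations to Learning

Throughout this appendix, the "first" examples of a subpopulation are those with the smallest indices.

### C.1. Proof of Theorem 3

The screening step adapts the argument behind median elimination (Even-Dar et al., 2002). Its result is stored as a linear syndrome, as in Körner and Marton (1979).

Set $\alpha=\epsilon/10$, $g=2^m$, and

$$t=\left\lceil\frac{\ln(2g/\alpha)}{2\alpha^2}\right\rceil,\qquad t'=\left\lceil\frac{\ln(2d/\alpha)}{2\alpha^2}\right\rceil,\qquad N=\left\lceil\frac{2kt'}\alpha\right\rceil .$$

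Taking $c\le1/2$ ensures that $g\le\sqrt d$ and $t\le t'$.

Replace each labeled example $(j,x,y)$ by $(j,z)$, where $z_u=\mathbf 1[x_u=y]$. Write $p_{j,u}=\mathbb E[z_u\mid j]$ and $p_j^*=\max_up_{j,u}$. The excess error of $h_{u_1,\dots,u_k}$ is $\mathbb E_j[p_j^*-p_{j,u_j}]$.

Fix a binary matrix $H$ with $d$ columns and $O(md/g)$ rows that is injective, over $\mathbb F_2$, on vectors of weight at most $d/g$. A random matrix has this property with positive probability, since there are only $2^{O(md/g)}$ vectors of weight at most $2d/g$.

**The learner.** For a subpopulation with fewer than $t'$ examples, choose any coordinate. For every other subpopulation $j$ and every $v\in\{0,\dots,t\}$, let $D_{j,v}$ be the set of coordinates on which at least $v$ of its first $t$ vectors equal $1$.

1. Compute all the vectors $H\mathbf 1_{D_{j,v}}$ modulo $2$ by Lemma 9.
2. For each of them, find its preimage of weight at most $d/g$, if there is one. Add the support of this preimage to the candidate list for $j$.
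3. Add $\lceil2g\ln(1/\alpha)\rceil$ independent uniform coordinates to the list.
4. In one more pass, choose the candidate with the largest empirical mean on the first $t'$ examples.

**Resources.** Make the first example of subpopulation $j$ a reader, with the next $t-1$ as its sources. Each entry of $\mathbf 1_{D_{j,v}}$ is a Boolean function of $t$ bits, and hence an integer polynomial of degree at most $t$. Multiplication by $H$ does not increase the degree. We apply Lemma 9 with

$$r=\Delta=t,\qquad h=1,\qquad q=2,\qquad\eta=\alpha,\qquad b=O(tmd/g).$$

Since $t=O(m)$, the total number of passes is $n+3=O(m^3)$. Also $g^2K^n=2^{O(m^4)}\le k$ when $c$ is small enough, so the lemma applies. It uses $\tilde O(kd/g)$ bits. Each list has $O(td/g+g)=\tilde O(d/g)$ entries, so the last pass obeys the same bound.

**Correctness.** Subpopulations of probability below $\alpha/k$ contribute at most $\alpha$ to the excess error. Fix any other subpopulation $j$. It has fewer than $t'$ examples with probability at most $e^{-t'/4}\le\alpha$. Condition on identifiers for which it has at least $t'$. Its examples are then i.i.d.

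Call $u$ *good* if $p_{j,u}\ge p_j^*-2\alpha$. If at least $d/(2g)$ coordinates are good, step 3 finds one except with probability $\alpha$.

Otherwise some coordinate is bad, so $p_j^*>2\alpha$. Take $v=\lceil t(p_j^*-\alpha)\rceil$. By Hoeffding's inequality, a fixed best coordinate is missing from $D_{j,v}$ with probability at most $e^{-2\alpha^2t}\le\alpha/(2g)$. Each bad coordinate is present with probability at most $\alpha/(2g)$ as well. By Markov's inequality, more than $d/(2g)$ bad coordinates are present with probability at most $\alpha$. So, except with probability $2\alpha$, the set $D_{j,v}$ contains a best coordinate and has size at most $d/g$. Step 2 then recovers it.

Except with probability $2de^{-2\alpha^2t'}\le\alpha$, all $d$ empirical means on the first $t'$ examples are accurate to within $\alpha$. If this holds and the list contains a good coordinate, step 4 loses at most $4\alpha$.

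Including the possibility of an abort, the failure probabilities sum to at most $5\alpha$. The expected excess error is therefore at most $\alpha+5\alpha+4\alpha=\epsilon$.

**The core problem.** Give each example the $2d$ features $(x,\mathbf 1-x)$ and the label $1$. Run the learner with $\epsilon=1/20$ and use its hypothesis as the test. Every hypothesis accepts a uniform input with probability $1/2$. A subpopulation has a fixed coordinate with probability $\rho/(\rho+1)\ge1/2$, so the best hypothesis has expected acceptance probability at least $3/4$ under $P_\theta$. The advantage is at least $3/4-1/20-1/2=1/5$. ■

### C.2. Proof of Theorem 4

Increasing $r$ only strengthens the resource bounds, so assume that $r$ is even. Take $c\le1/(2r)$, and set

$$T=\left\lfloor\frac{\tau}{2r}\right\rfloor,\qquad\lambda=2\ln d,\qquad B=\left\lfloor\frac{T^r}{18\lambda(2\lambda)^r}\right\rfloor .$$

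Since $\tau\ge\log^2d$, we have $B\ge1$ for large $d$, and $B=\tilde\Theta(\tau^r)$. Split $[d]$ into $\lceil d/B\rceil$ buckets of size at most $B$.

**The statistic.** A given subpopulation has at least $rT$ examples with probability at least $1-e^{-\tau/8}=1-o(1)$. Split its first $rT$ examples into parts $G_1,\dots,G_r$ of size $T$, and put

$$A_{\ell,u}=\sum_{i\in G_\ell}(1-2x_{i,u}),\qquad Q_u=\prod_{\ell=1}^rA_{\ell,u}.$$

The *score* of a bucket is the sum of $Q_u$ over its coordinates.

A fixed coordinate has $Q_u=T^r$. For the free coordinates, the variables $Q_u$ are independent and symmetric. By Hoeffding's inequality applied to the sums $A_{\ell,u}$, they all satisfy $|Q_u|\le(2\lambda T)^{r/2}$, except with probability $2rde^{-\lambda}=o(1)$.

Condition on absolute values that satisfy this bound. The signs remain independent and uniform. The free coordinates of a given bucket therefore contribute at least $T^r/3$ in absolute value with probability at most

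$$2\exp\left(-\frac{T^{2r}}{18B(2\lambda T)^r}\right)\le2e^{-\lambda}.$$

A union bound over the buckets shows that, with probability $1-o(1)$, the bucket with the largest score contains a fixed coordinate whenever one exists.

**The learner.** Compute all scores and choose a highest-scoring bucket for each subpopulation. In one more pass, find the coordinates of that bucket that are constant on the first $rT$ examples. The test checks one such coordinate against its observed value. If there is none, or there are too few examples, or the computation aborts, the test accepts everything in that subpopulation.

The probability that some free coordinate is constant is at most $d\,2^{1-rT}=o(1)$. On each subpopulation, the test has advantage $1/2$ if it checks a fixed coordinate and $0$ otherwise. With abort probability $\eta=1/10$, the total advantage for large $d$ is at least

$$\frac12\cdot\frac\rho{\rho+1}\left(\frac9{10}-o(1)\right)\ge\frac15 .$$

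**Resources.** Make each $i\in G_1$ a reader with sources $G_2\cup\dots\cup G_r$. Let $F_i$ list the bucket sums of $(1-2x_{i,u})\prod_{\ell\ge2}A_{\ell,u}$. The sum of these maps is the vector of scores. Their degree is at most $r$, we may take $\Delta=rT\le\tau$, and residues modulo $q=2dT^r+1$ determine the scores.

Apply Lemma 9 with $m=\lceil(r+2)\log\tau\rceil$. Since $\tau^{2r}\le d$, the memory, including the last pass, is

$$\tilde O\left(\frac{\tau Nd}{\tau^{r+2}}+\frac{kd}B+kB+N\right)=\tilde O\left(\frac{kd}{\tau^r}\right).$$

For (a), take $h=1$. There are $n+3=O(\log\tau)$ passes. Also $g^2K^n=2^{O(\log^2\tau)}\le k$ for small $c$, as the lemma requires.

For (b), take $h=\lceil\beta m\rceil$ for a constant $\beta\in(0,1)$. Then

$$\binom nh\le\left(\frac{20e(r+1)^2}\beta\right)^{\beta m+1}.$$

Since $\beta\log(1/\beta)\to0$ as $\beta\to0$, we can choose $\beta$, depending only on $r$, so that this is $O(\tau^{1/(2r)})$. The total of $\binom nh+3$ passes is then at most $\tau^{1/r}$ for large $d$. Now $K\le2^{1+1/\beta}$ is bounded, so $g^2K^n=\tau^{O(1)}\le k$ for small $c$. ■

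### C.3. Proof of Theorem 7(a)

Let $(x,y)$ and $(x',y')$ be the support and query of a task. The variable $yy'\langle x,x'\rangle$ is a sum of $d$ independent signs of mean $\sigma^2=4/\sqrt d$. By Hoeffding's inequality, the prediction $y\operatorname{sign}\langle x,x'\rangle$ fails with probability at most $e^{-8}$. It is therefore enough to store the support labels and compute all $k$ inner products, aborting with probability at most $1/20$.

If $L<82$, store all the data. Otherwise use the construction of Appendix B with

$$r=h=\Delta=1,\qquad m=\lfloor(L-2)/80\rfloor,\qquad n=80m,\qquad K=g=2^m.$$

Put $N_0=g^2K^n=2^{O(L^2)}$. For small $c$, we have $gN_0\le\min\{k,\sqrt d\}$.

Split the tasks into fixed batches of between $N_0$ and $2N_0$ tasks. Within a batch, number the examples by task and type. Each query is a reader whose only source is the support of its task. We form registers separately in each batch, while all batches use the same cells. The learner makes the sorted passes first.

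1. In each of the first $n$ passes, it draws multinomial cell sizes as in Section B.2 and buffers one cell at a time. It records the cell number of every example. It also records the inner product of every query and support that share both a cell and a batch.
2. The words are now known. In the next pass, it fills the registers.
3. In the last pass, it takes the inner product of each query with its register and subtracts the contributions of the other sources in that register.

By Claims 14 and 17, every contribution needed in step 3 was recorded in step 1. No step uses a future order.

Claim 15 applies to the whole data set, and Claim 16 applies to each batch. So the largest cell and the total number of registers both have expectation $O(k/g)$. The learner aborts if either exceeds a large constant times $k/g$, which happens with probability at most $1/20$.

The registers and buffer take $O(mkd/g)$ bits. The tables of cell numbers, labels and inner products take $O(kN_0\log d)=O(kd/g)$ bits. The buffer is kept sorted by task and type, so the table of cell numbers identifies its contents. The total is $O(mkd/2^m)=O(kd\,2^{-cL})$ for small $c$. ■

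## Appendix D. Lower Bounds for Arbitrary Schedules

In both proofs, we fix the schedule and the learner's coins by averaging. We cut each pass into $K$ consecutive cells of at most $\lceil N/K\rceil$ positions, where $K$ is chosen below. In one pass, an index then shares its cell with at most $N/K$ other indices. Let $Z$ list the memory states at the ends of all cells. It has at most $KLS$ bits and determines the output.

### D.1. Proof of Theorem 5

Set $P=\lceil4\tau/\delta\rceil$ and $K=\lceil2L\tau^2/\delta\rceil$. Let $U_j$ be the set of indices with identifier $j$. Call $j$ *spread* if $|U_j|\le P$ and no cell contains two indices of $U_j$. Markov's inequality and a union bound over pairs give

$$\Pr[j\text{ is not spread}]\le\frac\tau P+\frac{LN^2}{2Kk^2}\le\frac\delta2.\tag{3}$$

Fix the identifiers for now. Given $\theta$, the feature vectors $X_1,\dots,X_N$ are independent. Let $\delta_j$ be the learner's advantage on subpopulation $j$, given the identifiers.

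**An information budget.** For a set $W$ of cells, let $V(W)$ be the set of indices whose $L$ cells all belong to $W$. For $i\in V(W)$, put

$$\phi(i,W)=I\big(Z;X_i\mid X_{[N]\setminus V(W)},\theta\big).$$

By Fact 13, $\sum_{i\in V(W)}\phi(i,W)\le H(Z)\le KLS$. Let $W$ contain each cell independently with probability $1/P$. Then $\Pr[i\in V(W)]=P^{-L}$ for every $i$, so

$$\sum_{i=1}^N\mathbb E\big[\phi(i,W)\mid i\in V(W)\big]\le P^LKLS.\tag{4}$$

**A protocol for one subpopulation.** Let $j$ be spread, with $U_j=\{i_1,\dots,i_t\}$. There are $P$ players, and player $p\le t$ receives $X_{i_p}$. Give the cells of $i_p$ to player $p$, and give every remaining cell to an independent uniform player. Let $W_p$ be the set of cells of player $p$, and let

$$A=[N]\setminus\bigcup_pV(W_p).$$

Since $i_p\in V(W_p)$, the set $A$ is disjoint from $U_j$.

The players publicly sample the assignment of cells, the parameters $(\theta_{j'})_{j'\ne j}$, and $X_A$. These are independent of $(\theta_j,X_{U_j})$. Player $p$ privately samples the vectors indexed by $V(W_p)\setminus U_j$.

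Every index in a cell of player $p$ belongs to $V(W_p)\cup A$, so that player can simulate the learner on the cell. The players write the states on the board in order, which produces $Z$. Players without an input can be merged with player 1. If $t=0$, the test is independent of $\theta_j$ and $\delta_j=0$. In either case, Fact 10 gives

$$\psi(\delta_j)-1\le\mathbb E\,I(Z;X_{U_j}\mid X_A,\theta)\le\sum_{p=1}^t\mathbb E\,\phi(i_p,W_p),\tag{5}$$

where the expectations are over the assignment. The second inequality uses the chain rule and Fact 13, since $A\cup\{i_1,\dots,i_{p-1}\}$ is disjoint from $V(W_p)$.

The set $W_p$ is distributed as $W$ conditioned on two independent events. The first is $i_p\in V(W)$. The second is that $W$ avoids the $(t-1)L$ cells of the other indices in $U_j$, and it has probability at least $(1-1/P)^{(P-1)L}\ge e^{-L}$. Since $\phi\ge0$,

$$\mathbb E\,\phi(i_p,W_p)\le e^L\,\mathbb E\big[\phi(i_p,W)\mid i_p\in V(W)\big].\tag{6}$$

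**Summing over subpopulations.** The sets $U_j$ are disjoint and $\psi(0)=0$. Hence (4), (5) and (6) imply

$$\sum_{j=1}^k\psi\big(\delta_j\mathbf 1[j\text{ spread}]\big)-k\le(eP)^LKLS.$$

Now average over the identifiers. By (3) and $\delta_j\le1$, the mean of $\delta_j\mathbf 1[j\text{ spread}]$ for uniform $j$ is at least $\delta/2$. As $\psi$ is convex and nondecreasing,

$$k\big(\psi(\delta/2)-1\big)\le(eP)^LKLS.$$

If $\rho\le\sqrt d/C$ and $C$ is large, the left side is $\Omega_\delta(kd/\rho^2)$. Finally,

$$(eP)^LKL\le(5e\tau/\delta)^L\cdot3L^2\tau^2/\delta .$$

Enlarging $C$ gives the theorem. ■

### D.2. Proof of Theorem 7(b) and (c)

Here $N=2k$. For (b), take $K=20L$. Call a task *spread* if its two examples never share a cell. Their indices are a uniform pair of distinct indices, so a task fails to be spread with probability at most $L(N/K)/(N-1)\le0.1$.

Give each cell to Alice or Bob by an independent fair coin. Call a task *split* if Alice owns all cells of its support and Bob owns all cells of its query. Given the data, a spread task is split with probability $4^{-L}$, and any other task is never split.

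Let $\omega$ consist of the positions of all examples, the assignment of cells, the support labels, and all data of the tasks that are not split. Condition on $\omega$. Alice holds the support features of the split tasks, and Bob holds their query features. Each can simulate their own cells, so $Z$ is the transcript of a two-party protocol.

For a split task $j$, let $\xi_j$ be the product of its two labels. These signs are independent and uniform. Given $\xi$, all coordinate pairs are independent with uniform marginals, and those of task $j$ have correlation $\xi_j\sigma^2$.

Let $Q^0$ be the law of $Z$ when the two players' inputs are independent and uniform. For each fixed $\xi$, changing the signs of Bob's coordinates puts us in the setting of Fact 11. Therefore, for each value of $\omega$,

$$\sum_{j\text{ split}}I(\xi_j;Z)\le I(\xi;Z)\le\mathbb E_\xi D\big(\operatorname{Law}(Z\mid\xi)\,\|\,Q^0\big)\le\sigma^4KLS.\tag{7}$$

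Let $\beta_j$ be the probability, given $\omega$, that query $j$ is labeled correctly. For a split task, Fano's and Pinsker's inequalities give

$$I(\xi_j;Z)\ge2(\beta_j-1/2)^2\ge\beta_j-5/8.$$

The assignment of cells is independent of the learner's run. Averaging (7) over $\omega$ thus yields

$$\frac{16KLS}{d}\ge4^{-L}\sum_{j=1}^k\mathbb E\Big[\mathbf 1[j\text{ spread}]\big(\mathbf 1[j\text{ correct}]-\tfrac58\big)\Big]\ge4^{-L}k\left(0.9-0.1-\tfrac58\right).$$

Since $K=20L$, this proves (b).

For (c), take $K=20$ and use the same cells and the same assignment in all passes. A task is again spread with probability at least $0.9$, and a spread task is now split with probability $1/4$. The same calculation gives $S=\Omega(kd/L)$.

For the matching upper bound, divide the coordinates into $L$ blocks. In pass $\ell$, store block $\ell$ of every example and add its contribution to the $k$ inner products. This takes $O(kd/L+k\log d)$ bits, which is $O(kd/L)$ in the stated range of $L$. ■
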